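# Improved Iterative Scaling Can Be Exponentially Slower than Generalized Iterative Scaling on Unregularized Maximum Entropy Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved iterative scaling (IIS) trains a maximum entropy model with a tighter bound on the loss than generalized iterative scaling (GIS), and is therefore expected to need fewer iterations. We show that without regularization the opposite holds in the worst case. Consider 0/1 features that all occur in the data, with at most $F$ of them active together. Both methods start from zero and solve their sub-problems exactly. We prove that GIS comes within $\epsilon$ of the loss of any reference vector in a number of iterations polynomial in the data size, the norm of that vector, and $1/\epsilon$. In contrast, there are two-label problems whose size, optimal weights and inverse accuracy are all $F^{O(1)}$, and on which IIS needs more than $F^{\sqrt F/2}$ iterations. For two-label problems whose size and optimal weights are bounded by a fixed, sufficiently large power of $1/\epsilon$, the worst-case iteration count of IIS is $\epsilon^{-\sqrt F/2+O(1)}$ as $\epsilon\to0$. The separation goes in one direction only: GIS approximates any loss reached by IIS with polynomial overhead.

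**Keywords:** maximum entropy, iterative scaling, iteration complexity, surrogate functions, lower bounds

## 1. Introduction

A maximum entropy (Maxent) model assigns to a label $y$ in a context $x$ the probability

$$P_w(y|x)=\frac{\exp\big(\sum_t w_tf_t(x,y)\big)}{\sum_{y'}\exp\big(\sum_t w_tf_t(x,y')\big)},$$

where $f_1,\dots,f_n$ are features and $w\in\mathbb R^n$. If $\tilde P$ is the empirical distribution of $N$ samples, the training problem is

$$\min_w\ L(w)\equiv-\sum_{x,y}\tilde P(x,y)\log P_w(y|x). \tag{1}$$

The two classical methods for (1) are GIS (Darroch and Ratcliff, 1972) and IIS (Della Pietra et al., 1997). Each replaces the change of $L$ by an upper bound that separates into one-variable functions.

Huang et al. (2010) place these methods in a common framework and show that the bound of IIS lies below that of GIS everywhere. They describe the choice of a bound as a tradeoff, in which tightness saves iterations but makes each iteration more expensive. They also prove linear convergence when $\|w\|^2/(2\sigma^2)$ is added to (1). Their constants depend on $\sigma$ and on a bounded level set, so their analysis gives no rate for (1) and does not rank the iteration counts of the methods.

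This paper asks how many iterations the two methods need. Let $F$ be the largest total feature value of a pair $(x,y)$. Under assumption (2) below, we obtain three results.

1. GIS reaches loss $L(u)+\epsilon$ in polynomially many iterations, for every reference vector $u$. The dependence on the accuracy is $1/\epsilon$ up to logarithmic factors. No minimizer needs to exist.
2. For IIS, the same analysis gives the exponent $(\sqrt F+1/\sqrt F)/2$ in place of $1$.
3. The exponent of IIS is correct up to an additive absolute constant, already for two labels, 0/1 features, and data that the model fits exactly. In particular, IIS can need a number of iterations exponential in a power of the input size on problems where GIS needs polynomially many.

A tighter bound can thus be far worse even when the cost of its sub-problems is ignored. The effective step sizes of IIS depend on the current model, and their changes can carry the weights very far from a nearby solution.

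Section 2 gives the upper bound and discusses earlier work. Section 3 gives the lower bound and compares the methods. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

**Notation** The number of labels is $Y\ge2$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. We write

$$f^\#(x,y)\equiv\sum_tf_t(x,y),\qquad F\equiv\max_{x,y}f^\#(x,y),$$

$$b_t\equiv\sum_{x,y}\tilde P(x,y)f_t(x,y),\qquad q_t(w)\equiv\sum_{x,y}\tilde P(x)P_w(y|x)f_t(x,y).$$

Then $\nabla_tL(w)=q_t(w)-b_t$. Throughout, we assume

$$f_t(x,y)\ge0,\qquad b_t\ge1/N,\qquad f^\#(x,y)\in\{0\}\cup[1,F]. \tag{2}$$

For 0/1 features, (2) says only that every feature occurs in the training data. Both methods start at $w^0=0$ and solve their sub-problems exactly. Note that $L(0)=\log Y$ and $L\ge0$.

## 2. Convergence of Parallel-Update Iterative Scaling Methods

We first write GIS and IIS in one form and then bound their iteration counts together.

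### 2.1 The Methods

Let $f^s(x,y)=F$ for GIS and $f^s(x,y)=f^\#(x,y)$ for IIS. Define

$$A_t(z_t)\equiv\sum_{x,y:\,f_t(x,y)>0}\tilde P(x)P_w(y|x)f_t(x,y)\,\frac{e^{z_tf^s(x,y)}-1}{f^s(x,y)}-b_tz_t .$$

For non-negative features, both choices satisfy

$$L(w+z)-L(w)\le\sum_tA_t(z_t)\quad\text{for all }z, \tag{3}$$

and $A_t^{\rm IIS}\le A_t^{\rm GIS}$ (Huang et al., 2010, Sections 2.2 and 3.1). An iteration sets $w^{k+1}=w^k+z^k$, where $z_t^k$ minimizes $A_t$ at $w=w^k$. Equivalently, $z_t^k$ is the unique root of

$$\sum_{x,y}\tilde P(x)P_w(y|x)f_t(x,y)\,e^{z_tf^s(x,y)}=b_t. \tag{4}$$

The following estimates are used for both the upper and the lower bound.

**Lemma 1** *Assume (2). Let $z$ be the step of GIS or IIS at $w$, and let $g=\nabla L(w)$. Then*

$$|z_t|\le|\log(b_t/q_t)|\le F|z_t| \tag{5}$$

*and*

$$L(w)-L(w+z)\ge\sum_t\frac{g_t^2}{2F\max(q_t,b_t)}. \tag{6}$$

*Moreover, the steps of a whole run satisfy*

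$$\sum_k\|z^k\|^2\le(3N\log Y)^2. \tag{7}$$

Section 5.1 gives the proof.

### 2.2 An Upper Bound

Let $\rho$ be the ratio of the largest to the smallest nonzero value of $f^s(x,y)$, and put

$$\chi(\rho)\equiv\tfrac12\big(\sqrt\rho+1/\sqrt\rho\big).$$

For GIS we have $\rho=1$ and $\chi=1$. For IIS we have $\rho\le F$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Assume (2), let $u\in\mathbb R^n$ and $0<\epsilon\le1/2$, and put*

$$Z=\max\{2,\ N,\ F,\ \log Y,\ \log(1/\epsilon),\ \log(1+\|u\|)\}.$$

*Then GIS and IIS, each with its own $\rho$, satisfy $L(w^k)\le L(u)+\epsilon$ whenever*

$$k\ \ge\ Z^C\,(1+\|u\|^2)\left(\frac{\log Y}{\epsilon}\right)^{\chi(\rho)}.$$

Section 5.2 gives the proof. The theorem requires neither a minimizer nor a bounded level set.

### 2.3 Related Work

Convergence of iterative scaling is proved by Darroch and Ratcliff (1972), Della Pietra et al. (1997), and Collins et al. (2002). The expectation that the longer steps of IIS make it faster appears already in Lafferty and Suhm (1995), and Malouf (2002) compares the methods experimentally. Salakhutdinov et al. (2003) study bound optimization near a solution. She and Tang (2019) treat iterative scaling through coordinate descent and majorization. An $O(1/k)$ rate is known for SMART, a form of GIS (see Raus et al., 2024), but it concerns the divergence between fitted and observed feature expectations, not the loss (1). We know of no earlier superpolynomial separation between GIS and IIS.

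The closest analysis is that of Mukherjee et al. (2013). They prove that AdaBoost comes within $\epsilon$ of the exponential loss of $u$ in $13\|u\|_1^6\epsilon^{-5}$ rounds. We borrow their central idea, which is to charge the relative growth of the distance to the reference to the relative decrease of the excess loss. To obtain the constant $1/2$ in our exponent, we add an angle estimate and show that few iterations meet appreciable curvature. Their lower bounds also use weights that double from one feature to the next. In those examples every accurate solution is large, whereas ours have a small exact solution.

For cyclic coordinate descent, the standard bound uses the radius of a level set (Beck and Tetruashvili, 2013), and Kamri et al. (2025) study numerical bounds in terms of the initial distance. Sun and Ye (2021) prove a polynomial gap between cyclic and randomized updates. These works concern the order of updates, which plays no role in GIS or IIS.

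## 3. Comparison of GIS and IIS

We now show that the large exponent in Theorem 2 is a real property of IIS.

### 3.1 A Lower Bound and Its Consequences

**Theorem 3** *There are absolute constants $c_*>0$ and $R_0$ with the following property. For every integer $F\ge6$ and every $R\ge\max(F,R_0)$, there is a problem (1) with two labels and 0/1 features, satisfying (2) with this value of $F$, such that*

1. *$N\le R^{70}$ and $n=O(F^{3/2}\log^2R)$;*
2. *some $w^*$ with $\|w^*\|\le R^{140}$ satisfies $P_{w^*}(y|x)=\tilde P(y|x)$ for all $x,y$, and hence minimizes $L$;*
3. *the iterates of IIS satisfy*

$$L(w^k)-L(w^*)\ge\frac{c_*}{RF^2\log^2R}\qquad\text{for all }k\le R^{\sqrt F/2}.$$

Section 3.3 describes the data, and Sections 5.3–5.5 give the proof. We have not tried to reduce the powers 70 and 140.

Taking $R=F$ separates the two methods.

**Corollary 4** *For every sufficiently large integer $F$, there are a two-label problem with 0/1 features and an accuracy $\epsilon$ such that $N$, $n$, $\|w^*\|$ and $1/\epsilon$ are $F^{O(1)}$. On this problem GIS reaches $L(w^*)+\epsilon$ in $F^{O(1)}$ iterations, while IIS needs more than $F^{\sqrt F/2}$.*

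Fixing $F$ and increasing $R$ identifies the exponent. Consider the two-label problems with 0/1 features that satisfy (2), have at most $F$ features active together, and have a minimizer $w^*$ with $N,\|w^*\|\le\epsilon^{-140}$. Let $K_s(\epsilon,F)$ be the largest number of iterations that method $s$ needs to reach $L(w^*)+\epsilon$ on such a problem.

**Corollary 5** *There is an absolute constant $C$ such that, for every integer $F\ge6$ and all $\epsilon$ sufficiently small in terms of $F$,*

$$K_{\rm GIS}(\epsilon,F)\le\epsilon^{-C}\qquad\text{and}\qquad \epsilon^{-\sqrt F/2+1}\le K_{\rm IIS}(\epsilon,F)\le\epsilon^{-\sqrt F/2-C}.$$

No separation of this kind exists in the other direction.

**Corollary 6** *Assume (2), and let $k\ge1$ and $0<\epsilon\le1/2$. If IIS has loss $v$ after $k$ iterations, then GIS has loss at most $v+\epsilon$ after $\lceil Z^Ck/\epsilon\rceil$ iterations. Here $C$ is an absolute constant and $Z=\max\{2,N,F,\log Y,\log(k/\epsilon)\}$.*

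Section 5.6 derives the three corollaries.

### 3.2 Why the Tighter Bound Is Slower

This subsection is an informal guide and is not part of the proof.

When steps are small, (4) gives $z_t\approx-g_t/(b_t\bar f_t)$. Here $\bar f_t$ is the average of $f^s$ over the occurrences of feature $t$ predicted by the current model. For GIS, $\bar f_t$ is always $F$. For IIS, it can change from $1$ to $F$ as probability moves between labels.

We build slowly moving quantities $U_0,\dots,U_m$. At large scales, the excess loss is approximately

$$\sum_jc_j(\Lambda-U_j),\qquad\Lambda=\max_jU_j,$$

with positive coefficients $c_j$. After a short transient, $U_0$ is large and the others are zero. The nearby solution lowers $U_0$ to zero. Raising the other $U_j$ also reduces the loss, but it requires weights exponentially large in $j$.

The data make $U_j$ move $F$ times more easily when it is far below $\Lambda$ than when it is near $\Lambda$. As a result, $U_1$ reaches $\Lambda$ before $U_0$ has fallen much. Lowering $\Lambda$ then requires moving both, which is slower, so $U_2$ has time to arrive. The same happens for every later index. In each stage the time scale grows by a factor of about $e^{1/\sqrt F}$, while the excess loss falls by a factor of about $e^{2/F}$. The ratio of these exponents is $\sqrt F/2$.

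### 3.3 The Data Set

**Parameters.** Put

$$m=\lceil\tfrac F2\log R\rceil,\qquad Q=R^{50},\qquad\mu=\sqrt{F-1}/F.$$

For $0\le j\le m$, put

$$\kappa_j=R^3Q\,e^{(m-j)/F},\qquad c_j=\lceil\kappa_j\rceil,\qquad H_j=R^{12}e^{(m-j)/F},\qquad\bar M_j=R^{300}e^{\mu j}.$$

Let $c=\sum_jc_j$. Let $M_0=\bar M_0$, and let $M_j=\bar M_j-\bar M_{j-1}$ for $j\ge1$. The remaining parameters are integers.

- Choose $r$ with $\Gamma\equiv2^{2^r}\in[R^6,R^{12}]$, and let $l_1=r+2$. Then $2^{l_1}\log2=4\log\Gamma$.
- Choose $l_2$ with $2^{l_2}\in[4H_0,8H_0)$, and let $S=1000\cdot2^{l_2}c$.
- Let $d_*=\lceil80\log_2R\rceil$.
- Choose $d_j$ with $M_j4^{-d_j}\in[Q,4Q)$. Let $\beta_j$ be the smallest multiple of $\Gamma^3+1$ that is at least $M_j4^{-d_j}$.

**Features.** A *ladder* of depth $d$ has two features on each of the levels $0,\dots,d$. We use one ladder of depth $l_2$, called the *anchor*. For each $j=0,\dots,m$, we use a ladder of depth $d_j$ and one further feature, called *brake* $j$. Finally, there are $F-5$ *hub* features.

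**Contexts.** The labels are $+$ and $-$. Table 1 lists the features that equal 1 for each context and label. Naming a level means including both of its features.

| Context | Features on $+$ | Features on $-$ | Samples with $+$ | Samples with $-$ |
|---|---|---|---|---|
| Link to a feature $t$ on level $l\ge1$ of any ladder | $t$ | level $l-1$ of that ladder | $W$ | $W$ |
| Link to brake $j$ | brake $j$ | level $d_j$ of ladder $j$ | $1$ | $1$ |
| Seed | level 0 of the anchor | none | $2S$ | $S$ |
| Gate $j$ | level 0 of ladder $j$, hub | none | $c_j$ | $\Gamma c_j$ |
| Switch $j$ | level 0 of ladder $j$, hub, level $l_1$ of the anchor, brake $j$ | brake $j$ | $\frac{\beta_j\Gamma^3}{\Gamma^3+1}$ | $\frac{\beta_j}{\Gamma^3+1}$ |

Table 1: Contexts of the data set.

A link is *stiff*, with $W=10^6S$, if it belongs to the anchor or leads to a level $l\le d_*$. All other links have $W=1$. There is one addition to the table: the two links to level 1 of ladder 0 also have level $l_2$ of the anchor on label $+$.

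Label $+$ of a switch has exactly $F$ active features, and no other pair has more. Every pair $(x,y)$ occurs in the data, so (2) holds.

## 4. Discussion and Conclusions

**Features tied to one label.** In Table 1, a brake is active for both labels of its switch. This can be avoided. Replace each feature by two copies, one used only with label $+$ and one only with label $-$. Then add a mirror image of every context, with the two feature sets and the two sample counts exchanged. By induction, both copies solve the original equation (4) at every iteration, so the sequence of losses is unchanged. Only $N$, $n$ and $\|w^*\|^2$ double.

**Regularization.** Our results concern (1). The iterates of the regularized methods depend continuously on $1/\sigma^2$ at zero. Hence Corollary 4 persists, after a constant-factor change of $\epsilon$, when $\sigma$ is sufficiently large in terms of the instance. We make no such claim for moderate $\sigma$, where regularization keeps the weights small. The examples are also extremely large, and they do not predict behavior on typical language data.

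**A safeguard.** The rescaling step that Mukherjee et al. (2013) propose for AdaBoost also repairs IIS. After each iteration, replace $w$ by the best vector $sw$ with $s\in[0,1]$. Then $\nabla L(w)^Tw\le0$, so $\delta\equiv L(w)-L(u)\le\|\nabla L(w)\|\,\|u\|$. Since $q_t,b_t\le F$, inequality (6) shows that the next iteration reduces a positive $\delta$ by at least $\delta^2/(2F^2\|u\|^2)$. Thus $\lceil2F^2\|u\|^2/\epsilon\rceil$ iterations suffice.

Under (2), GIS has a polynomial guarantee against every reference vector, while the exponent of IIS grows like $\sqrt F/2$. A pointwise comparison of two approximate functions therefore does not order their global iteration counts, even up to polynomial factors.

## 5. Proofs and Derivations

### 5.1 Proof of Lemma 1

By (4), $b_t/q_t$ is an average of numbers $e^{z_tf^s}$ with $f^s\in[1,F]$. This gives (5).

Let $s$ lie between $0$ and $z_t$. Then $A_t'(s)+b_t$ lies between $q_t$ and $b_t$, so $A_t''(s)\le F\max(q_t,b_t)$. As $s$ moves from $0$ to $z_t$, the value $|A_t'(s)|$ falls from $|g_t|$ to zero, and its integral is $-A_t(z_t)$. Hence

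$$-A_t(z_t)\ge\frac{g_t^2}{2F\max(q_t,b_t)},$$

and (3) gives (6).

Equation (4) and $f^s\ge1$ also give $|A_t'(s)|\ge b_t(1-e^{-|s-z_t|})$. Therefore

$$-A_t(z_t)\ge b_t\big(|z_t|-1+e^{-|z_t|}\big)\ge\frac1{3N}\min(z_t^2,|z_t|).$$

The total decrease of $L$ is at most $\log Y$, so

$$\sum_{k,t}\min\big((z_t^k)^2,|z_t^k|\big)\le3N\log Y.$$

In particular, $\max(1,|z_t^k|)\le3N\log Y$. Multiplying these two bounds gives (7). ∎

### 5.2 Proof of Theorem 2

In this subsection, $O^*(\cdot)$ hides a factor $Z^C$ with $C$ absolute. Let $\langle v,v'\rangle_b=\sum_tb_tv_tv'_t$, with norm $\|\cdot\|_b$. Since $1/N\le b_t\le F$, this norm and the Euclidean norm agree up to $O^*(1)$.

Put $\theta=1/(100Z^2)$ and $\chi=\chi(\rho)$, and define

$$\delta_k=L(w^k)-L(u),\qquad r_k=\|w^k-u\|_b.$$

Suppose that $\delta_K>\epsilon$. We bound $K$.

Let $D(w)$ be the diagonal matrix with entries

$$D_t(w)=\frac{b_t}{q_t(w)}\sum_{x,y}\tilde P(x)P_w(y|x)f_t(x,y)f^s(x,y)\ \in\ [b_tF/\rho,\ b_tF].$$

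At iteration $k$, write $g=\nabla L(w^k)$, $z=z^k$ and $D=D(w^k)$, and put

$$E_k=g^TD^{-1}g,\qquad\bar H=\int_0^1\nabla^2L(w^k+sz)\,ds,\qquad h_k=z^T\bar Hz.$$

We always have $E_k=O^*(1)$. For $k\le K$, convexity and the Cauchy–Schwarz inequality give

$$\delta_k^2\le FE_kr_k^2. \tag{8}$$

Call an iteration *short* if $F\|z\|_\infty\le\theta$. Call it *flat* if it is short and $h_k\le\theta E_k$.

**Step 1: Few iterations are not flat.** Consider a short iteration. From (4), (5), and $e^{-|a|}\le(e^a-1)/a\le e^{|a|}$, we have

$$g_t=-D_tz_te^{\vartheta_t},\qquad|\vartheta_t|\le2F|z_t|\le2\theta. \tag{9}$$

Thus $E_k$ and $\|z\|^2$ agree up to $O^*(1)$. Also $D^{-1}g=-z+e$, where $\|e\|=O^*(E_k)$.

For any vector $v$, the value $v^T\nabla^2L(w)v$ is an average of conditional variances of $\sum_tv_tf_t$. Moreover, $(\sum_tv_tf_t)^2\le f^s\sum_tf_tv_t^2$. Along a short step every probability changes by a factor of at most $e^{2\theta}$, and $q_t(w^k)\le e^\theta b_t$. It follows that $\bar H\preceq e^{3\theta}D$.

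The next gradient is $g'=g+\bar Hz$. Using $2e^T\bar Hz\le h_k/4+4e^T\bar He$, we obtain

$$g'^TD^{-1}g'=E_k-2h_k+2e^T\bar Hz+z^T\bar HD^{-1}\bar Hz\le E_k-\frac{h_k}2+O^*(E_k^2). \tag{10}$$

Next we bound the change of $D$. Let $\zeta=\sum_tz_tf_t$. The derivative of $P_{w^k+sz}(y|x)$ in $s$ is that probability times the deviation of $\zeta$ from its conditional mean. The Cauchy–Schwarz inequality gives

$$\sum_{x,y}\tilde P(x)\,\big|P_{w^{k+1}}(y|x)-P_{w^k}(y|x)\big|\le\sqrt{h_k}.$$

Hence $q_t$ and the sum in the definition of $D_t$ each change by at most $F^2\sqrt{h_k}$. Both are at least $e^{-3\theta}/N$ at either end of the step. Therefore $D_t(w^k)/D_t(w^{k+1})\le1+O^*(\sqrt{h_k})$.

Combining this with (10), and then using the inequality of arithmetic and geometric means, we get

$$\log\frac{E_{k+1}}{E_k}\le-\frac{h_k}{2E_k}+O^*(E_k)+O^*(\sqrt{h_k})\le-\frac{h_k}{4E_k}+O^*(E_k). \tag{11}$$

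By (7), only $O^*(1)$ iterations are not short. At each of them, (5) gives $1/E_k=O^*(1)$, so $\log(E_{k+1}/E_k)\le O^*(1)$. Inequality (7) also shows that the sum of $E_k$ over short iterations is $O^*(1)$, and that $r_K=O^*(\|u\|+\sqrt K)$. By (8), the last bound gives $\log(1/E_K)\le O^*(\log(K+2))$.

Summing over $k<K$, we find that the sum of $h_k/E_k$ over short iterations is $O^*(\log(K+2))$. Consequently,

$$\#\{k<K:\text{ iteration }k\text{ is not flat}\}=O^*(\log(K+2)). \tag{12}$$

**Step 2: The distance grows slowly in flat iterations.** Consider a flat iteration. Put $\gamma=-g^Tz$ and $\hat g_t=g_t/b_t$. By (9), $\gamma\ge e^{-2\theta}E_k$. By convexity,

$$\delta_k-\delta_{k+1}\ge-g'^Tz=\gamma-h_k\ge(1-2\theta)\gamma. \tag{13}$$

We use the Kantorovich inequality (see Horn and Johnson, 2013). It states that a positive definite self-adjoint operator $T$ with condition number at most $\rho'$ satisfies $\|v\|\,\|Tv\|\le\chi(\rho')\langle v,Tv\rangle$. By (9), $\hat g=-Tz$ for a diagonal $T$ with condition number at most $\rho e^{4\theta}$. Hence

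$$\|z\|_b\|\hat g\|_b\le e^{2\theta}\chi\gamma.$$

For every $v$,

$$2\langle v,z\rangle_b\langle v,\hat g\rangle_b\le\|v\|_b^2\big(\|z\|_b\|\hat g\|_b+\langle z,\hat g\rangle_b\big),$$

because the nonzero eigenvalues of the quadratic form on the left are among $\langle z,\hat g\rangle_b\pm\|z\|_b\|\hat g\|_b$. Take $v=w^k-u$. Then $\langle v,\hat g\rangle_b\ge\delta_k$ by convexity, and $\langle z,\hat g\rangle_b=-\gamma$. With

$$\alpha\equiv\frac{e^{2\theta}\chi-1}{1-2\theta}=\chi-1+O(\theta\chi),$$

inequality (13) yields

$$r_{k+1}^2\le r_k^2\Big(1+\alpha\,\frac{\delta_k-\delta_{k+1}}{\delta_k}\Big)+\|z\|_b^2\le r_k^2\Big(\frac{\delta_k}{\delta_{k+1}}\Big)^\alpha+\|z\|_b^2. \tag{14}$$

**Step 3: Counting iterations.** Let $\tilde r_k=r_k(\delta_k/\log Y)^{\alpha/2}$, and recall that $\delta_k\le\log Y$. In a flat iteration, (14) gives $\tilde r_{k+1}^2\le\tilde r_k^2+\|z^k\|_b^2$. In any iteration, $\tilde r_{k+1}\le\tilde r_k+\|z^k\|_b$. By induction,

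$$\tilde r_k\le r_0+\sum_{i<k,\ i\text{ not flat}}\|z^i\|_b+\Big(\sum_{i<k,\ i\text{ flat}}\|z^i\|_b^2\Big)^{1/2}.$$

We bound the right side by (7), (12), and the Cauchy–Schwarz inequality. Since $\theta\chi\log(\log Y/\epsilon)=O(1)$, the result is

$$\max_{k\le K}r_k^2\le O^*(\log(K+2))\,(1+\|u\|^2)(\log Y/\epsilon)^{\chi-1}.$$

By (8) and (13), a flat iteration increases $1/\delta_k$ by at least $1/(2Fr_k^2)$. No iteration decreases it, and $1/\delta_K<1/\epsilon$. Together with (12), this gives

$$K\le O^*(\log(K+2))\,B,\qquad B\equiv(1+\|u\|^2)(\log Y/\epsilon)^\chi.$$

As $\log B=O^*(1)$, we conclude that $K=O^*(B)$. ∎

### 5.3 Proof of Theorem 3: Size and Optimal Solution

In Sections 5.3–5.5, $R$ is sufficiently large and all implied constants are absolute. We work with the total loss $\mathcal L=NL$ and write $\operatorname{sig}(s)=1/(1+e^{-s})$.

The *margin* of a context is the sum of the weights on $+$ minus the sum of those on $-$. Suppose a context has margin $s$ and sample counts $n_+$ and $n_-$. The derivative of its loss in $s$ is $(n_++n_-)\operatorname{sig}(s)-n_+$, which vanishes at $s=\log(n_+/n_-)$.

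Since $F\le R$ and $R\le e^{2m/F}\le2R$, the parameters satisfy

$$c\le R^5Q,\qquad M_j\ge R^{299},\qquad Q\le\beta_j\le5Q,\qquad\beta_j4^{d_j}=M_j\big(1+O(R^{-14})\big). \tag{15}$$

They also satisfy $l_1<l_2=O(\log R)$ and $d_*<d_j=O(\sqrt F\log R)$. Thus $n=O(F^{3/2}\log^2R)$.

The gates and switches together have at most $S$ samples. There are $O(F\log^2R)$ stiff links, and $S=O(FR\,\kappa_mH_m)$. Hence

$$N=O(RF^2\log^2R)\,\kappa_mH_m\le R^{70}. \tag{16}$$

We use the following sums of weights:

- $a_l$ is the sum on level $l$ of the anchor;
- $U_j$ is the sum on level 0 of ladder $j$;
- $-\Lambda$ is the sum over the hub.

Gate $j$ then has margin $s_j\equiv U_j-\Lambda$, and switch $j$ has margin $s_j+a_{l_1}$.

To define $w^*$, put $a^*=2^{l_2}\log2$. Give weight $2^{l-1}\log2$ to each feature on level $l$ of the anchor, and weight $-\log\Gamma/(F-5)$ to each hub feature. Give weight $-2^{l-1}a^*$ to each feature on a level $l\ge1$ of ladder 0, and weight $-2^{d_0}a^*$ to brake 0. All other weights are zero.

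At $w^*$, the margins of the links, the seed, the gates and the switches are $0$, $\log2$, $-\log\Gamma$ and $3\log\Gamma$, respectively. So every context is fitted exactly. Since $2^{d_0}\le R^{125}$ and $a^*=O(R^{12.5})$, we have $\|w^*\|\le R^{140}$. This proves the first two assertions.

### 5.4 Proof of Theorem 3: The Motion of the Brakes

At $w=0$ the links are already fitted, and the other contexts have at most $4S$ samples. Therefore

$$\mathcal L(w^k)-\mathcal L(w^*)\le\mathcal L(0)-\mathcal L(w^*)\le3S. \tag{17}$$

A link with margin $s$ has excess loss $2W\log\cosh(s/2)$. By (17), a stiff link always has $|s|\le0.005$, and any other link has $|s|\le3S+2$.

The two link margins leading to a level add up to the weight sum on that level minus twice the sum on the preceding level. On level 1 of ladder 0 there is also the term $2a_{l_2}$. Let $y_j$ be the weight of brake $j$ divided by $2^{d_j}$. Dividing the relation for level $l$ by $2^l$ and summing, we find that at every iteration

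$$|2^{-l}a_l-a_0|\le0.01,\qquad|U_0-a_{l_2}-y_0|\le\tfrac12,\qquad|U_j-y_j|\le\tfrac12\quad(j\ge1). \tag{18}$$

Here the links that are not stiff contribute only $O(2^{-d_*}S)=O(R^{-10})$.

From now on, $g^k=\nabla\mathcal L(w^k)$. Let $n_t$ be the number of samples whose context involves feature $t$. Since $N\max(q_t,b_t)\le n_t$, inequalities (6) and (17) give

$$\sum_k\sum_t(g_t^k)^2/n_t\le6FS. \tag{19}$$

Call iteration $k$ *quiet* if $\|g^k\|_\infty\le1$. By (19), at most $6FSN\le R^{142}$ iterations are not quiet.

Let $\phi_j$ and $\psi_j$ be the derivatives of the losses of gate $j$ and switch $j$ with respect to their margins. Then

$$\phi_j=c_j\big((\Gamma+1)\operatorname{sig}(s_j)-1\big)\ge-c_j,\qquad|\psi_j|\le5Q.$$

**Lemma 7** *At every quiet iteration,*

$$\sum_j\phi_j=O(mQ),\qquad|\phi_j|\le2c,\qquad\Lambda>U_j\quad(0\le j\le m), \tag{20}$$

*and*

$$3\log\Gamma\le a_{l_1}\le5\log\Gamma,\qquad a_{l_2}\ge2H_0. \tag{21}$$

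**Proof.** The partial derivative for a hub feature is $\sum_j(\phi_j+\psi_j)$. This gives the first relation in (20). The second follows from $\phi_j\ge-c_j$. If $s_j\ge0$, then $\phi_j\ge c_j(\Gamma-1)/2>2c$, which is impossible. This proves the third.

For (21), define a vector $v$ with entry $2^{l-1}$ for each feature on level $l$ of the anchor, entry $2^{l_2-1}$ for each feature on level 0 of ladder 0, and zeros elsewhere. Moving along $v$ changes no link margin. Hence

$$v^Tg^k=S\big(3\operatorname{sig}(a_0)-2\big)+2^{l_2}(\phi_0+\psi_0)+2^{l_1}\sum_j\psi_j.$$

The left side has absolute value at most $\|v\|_1\le3\cdot2^{l_2}$. By the choice of $S$, we get $|3\operatorname{sig}(a_0)-2|\le0.006$, so $|a_0-\log2|\le0.01$. Now (18) gives $|2^{-l}a_l-\log2|\le0.02$, which implies (21). ∎

Number the quiet iterations by $k=0,1,2,\dots$. In the next statement and in Section 5.5, the argument $k$ refers to this numbering, and $\Delta p(k)=p(k+1)-p(k)$. Put

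$$\nu_j=1+(F-1)\operatorname{sig}(s_j+a_{l_1})\in[1,F].$$

**Lemma 8** *There are sequences $p_j(k)$, with $p_0(0)=2H_0$ and $p_j(0)=0$ for $j\ge1$, such that at the $k$-th quiet iteration*

$$M_j\nu_j\,\Delta p_j(k)=-\phi_j+O(Q) \tag{22}$$

*and*

$$\Lambda\ge p_j(k)-1\quad(j\ge0),\qquad s_j\le p_j(k)+1-\Lambda\quad(j\ge1). \tag{23}$$

**Proof.** Consider any iteration, quiet or not. Let $\pi$ and $\lambda$ be the probabilities of $+$ in the link to brake $j$ and in switch $j$. For this brake, (4) reads

$$2\pi e^z+\beta_j\big(\lambda e^{Fz}+(1-\lambda)e^z\big)=1+\beta_j.$$

Its partial derivative is $g_{\rm br}=2\pi-1$, and $|z|\le1/\beta_j$ by (5). Subtracting the value of the left side at $z=0$ gives

$$\beta_j\nu_j\big(1+O(F/Q)\big)\,z=-g_{\rm br}. \tag{24}$$

Define a vector $v$ with entry $2^{l-1}$ for each feature on level $l$ of ladder $j$, entry $2^{d_j}$ for brake $j$, and zeros elsewhere. Moving along $v$ changes the margins of gate $j$ and switch $j$ at unit rate and changes no other margin. Therefore

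$$2^{d_j}g_{\rm br}=\phi_j+\psi_j-e_j,\qquad e_j\equiv\sum_{t\in\text{ladder }j}v_tg_t.$$

By (15) and (24), the iteration changes $y_j$ by

$$-\big(1+O(R^{-14})\big)\,\frac{\phi_j+\psi_j-e_j}{M_j\nu_j}. \tag{25}$$

Features above level $d_*$ have $n_t\le6$. Hence

$$\sum_{t\in\text{ladder }j}v_t^2n_t=O(N4^{d_*}+4^{d_j})=O(4^{d_j}).$$

By (19) and the Cauchy–Schwarz inequality, the sum of $e_j^2$ over the entire run is $O(FS4^{d_j})$.

We obtain the increments of $p_j$ from (25) by discarding two kinds of terms.

First, we discard the term containing $e_j$ whenever $|e_j|>Q$. In that case $|e_j|\le e_j^2/Q$. The discarded terms therefore have total absolute value

$$O\!\left(\frac{FS4^{d_j}}{QM_j}\right)=O(FS/Q^2)=O(1/R).$$

Second, we discard what remains of (25) at iterations that are not quiet. Each such term is $O(N/M_j)$, so their total is $O(R^{142}R^{70}/R^{299})=O(1/R)$.

Thus $p_j(k)-p_j(0)$ differs from the current $y_j$ by at most $1/2$. Now (18), (20) and (21) give (23). The retained increments satisfy (22), because $|\psi_j|\le5Q$ and $R^{-14}|\phi_j|\le Q$. ∎

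### 5.5 Proof of Theorem 3: The Stages

We first draw three consequences from (22).

**Speed limits.** Since $\phi_j\ge-c_j$, $|\phi_j|\le2c$ and $\nu_j\ge1$,

$$\Delta p_j\le2c_j/M_j,\qquad|\Delta p_j|\le1. \tag{26}$$

**Fast ascent.** Suppose $s_j\le-7\log\Gamma$. By (21), the margin of switch $j$ is at most $-2\log\Gamma$. Then $\nu_j\le1+F\Gamma^{-2}$ and $\phi_j\le-c_j(1-\Gamma^{-2})$. As $c_jF\Gamma^{-2}\le Q$,

$$s_j\le-7\log\Gamma\quad\Longrightarrow\quad M_j\Delta p_j\ge c_j-O(Q). \tag{27}$$

**Slow descent.** We always have

$$FM_j\Delta p_j\ge-\phi_j-O(FQ). \tag{28}$$

If $\phi_j\le0$, this follows from $1\le F/\nu_j\le F$. If $\phi_j>0$, then $s_j>-\log\Gamma$, so the margin of switch $j$ exceeds $2\log\Gamma$. Then $F/\nu_j\le1+2\Gamma^{-2}$, and (28) follows from $\phi_j\Gamma^{-2}\le Q$.

Define the weighted means

$$\bar p_i(k)=\frac1{\bar M_i}\sum_{j\le i}M_jp_j(k).$$

By (23), $\Lambda\ge\bar p_i(k)-1$. Summing (28) over $j\le i$ and using (20), we get

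$$F\bar M_i\,\Delta\bar p_i\ge\sum_{j>i}\phi_j-O(mFQ)\ge-\sum_{j>i}c_j-O(mFQ).$$

Here

$$\sum_{j>i}c_j\le\frac{\kappa_i}{e^{1/F}-1}+m\le\Big(F-\frac13\Big)\kappa_i+m.$$

Since $\kappa_i\ge R^3Q$ and $mF=O(R^2\log R)$, the slack $\kappa_i/3$ absorbs both error terms. Hence

$$\Delta\bar p_i\ge-\kappa_i/\bar M_i. \tag{29}$$

Let $\tau=(1+\frac1{4F})R^9/Q$, so that $\tau\kappa_i=(1+\frac1{4F})H_i$. Put $T_0=0$, and put $T_i=\lceil\tau M_i\rceil$ for $i\ge1$.

**Lemma 9** *For $0\le i<m$ and $T_i\le k\le T_{i+1}$, we have $\bar p_i(k)\ge H_{i+1}$.*

**Proof.** For $i=0$, we have $\bar p_0(0)=2H_0$. By (29), its decrease up to time $T_1$ is at most

$$\Big(1+\frac1{4F}\Big)(e^\mu-1)H_0+1\le H_0,$$

where we used $\mu\le\sqrt5/6$. This proves the first case.

Let $i\ge1$, and assume the statement for smaller indices. Then $\Lambda\ge H_i-1$ at all times $k\le T_i$.

Suppose $k<T_i$ and $p_i(k)\le H_i-7\log\Gamma-2$. By (23) and (27),

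$$\Delta p_i(k)\ge\frac{c_i-O(Q)}{M_i}\ge\frac{H_i}{T_i}.$$

So $p_i$ passes this threshold by time $T_i$. By (26), it cannot then fall more than 1 below the threshold up to that time. Since $\bar p_i$ is a convex combination of $\bar p_{i-1}$ and $p_i$,

$$\bar p_i(T_i)\ge H_i-7\log\Gamma-3. \tag{30}$$

The next stage has length

$$T_{i+1}-T_i\le2\tau\bar M_i(\cosh\mu-1)+1.$$

Because $\mu^2=(1-1/F)/F$, we have $2(\cosh\mu-1)\le\mu^2(1+\frac1{11F})$. By (29), the decrease of $\bar p_i$ during this stage is at most

$$\frac{H_i}F\Big(1-\frac1F\Big)\Big(1+\frac1{4F}\Big)\Big(1+\frac1{11F}\Big)+1\le\frac{H_i}F\Big(1-\frac{0.65}F\Big)+1.$$

On the other hand,

$$H_i-H_{i+1}\ge\frac{H_i}F\Big(1-\frac{0.5}F\Big).$$

Finally, $0.15H_i/F^2\ge0.15R^{10}>7\log\Gamma+4$. With (30), this proves the statement for $i$. ∎

**End of the proof.** Let $k^*=\lfloor T_m/8\rfloor$. At the $k^*$-th quiet iteration, Lemma 9 gives $\Lambda\ge H_m-1$, while (26) gives

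$$p_m(k^*)\le2c_mk^*/M_m\le H_m/3.$$

By (23), $s_m\le-H_m/2$. The positive samples of gate $m$ then have loss at least $c_mH_m/2$. The minimum loss of this gate is at most $c_m(\log(\Gamma+1)+1)$. Since $w^*$ minimizes the loss of every context separately, the total excess loss is at least $\kappa_mH_m/3$.

Dividing by $N$ and using (16), the excess of $L$ at this iteration is at least $c_*/(RF^2\log^2R)$. Its index in the original run is at least $k^*$, and

$$k^*\ge\tfrac18R^{-41}R^{300}(1-e^{-\mu})e^{\mu m}-1\ge R^{250+\sqrt{F-1}/2}\ge R^{\sqrt F/2}.$$

As $L$ does not increase, the same lower bound holds at every earlier iteration. This completes the proof of Theorem 3. ∎

### 5.6 Proofs of Corollaries 4–6

For Corollary 4, take $R=F$ in Theorem 3 and $\epsilon=c_*/(2F^3\log^2F)$. The bound for GIS is Theorem 2 with $u=w^*$ and $\chi=1$.

For Corollary 5, the upper bounds follow from Theorem 2, since $Z\le\epsilon^{-140}$ for small $\epsilon$ and $\chi(\rho)\le(\sqrt F+1)/2$. For the lower bound, take $R=\epsilon^{-1+1/\sqrt F}$. When $\epsilon$ is small, Theorem 3 applies and its lower bound on the excess loss exceeds $\epsilon$. Moreover, $R^{\sqrt F/2}=\epsilon^{-\sqrt F/2+1/2}$.

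For Corollary 6, let $u$ be the $k$-th iterate of IIS. By (7) and the Cauchy–Schwarz inequality, $\|u\|^2\le k(3N\log Y)^2$. Apply Theorem 2 to GIS with this $u$. ∎
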